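# How Few Moments? Optimal Moment Counts for Graphon Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment matching estimates a graphon from the frequencies of small subgraphs, without aligning nodes. The guarantee of Ramezanpour et al. reaches cut distance $\eta$ only when the number of moments and the graph size are doubly exponential in $1/\eta^2$, and it assumes that a neural network can be trained to fit the moments. We prove that $2^{\Theta(1/\eta^2)}$ moments are necessary and sufficient for arbitrary graphons. The error attainable with $N$ moments thus improves from $O(1/\sqrt{\log\log N})$ to the optimal $\Theta(1/\sqrt{\log N})$. We attain this rate in two ways. The first is a fixed family of moments on $\mathrm{poly}(1/\eta)$ nodes, for which every graphon that fits is accurate. The second selects individual motifs on $O(\eta^{-4})$ nodes adaptively and recovers the graphon in time polynomial in their number, with no assumption about training. In both cases the observed graphs need only be as large as the motifs.

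## 1 Introduction

Many network datasets consist of small graphs with no nodes in common. A graphon is a natural model for such data, and motif densities are natural statistics because they can be averaged across unaligned graphs. MomentNet, proposed by Ramezanpour et al. [1], fits an implicit neural representation (INR) of the graphon to these averages.

The theory of this approach is much more demanding than its practice. Theorem 1 of [1] matches the densities of all $2^{\Theta(k^2)}$ graphs on $k$ nodes, requires observed graphs with more than $k(k-1)3^{k^2}$ nodes, and bounds the cut distance by $22/\sqrt{\log_2k}$. Successful training is a hypothesis of that theorem, and adaptive selection of moments is left as future work.

In this paper, we determine how many moments are needed and show how to select and invert them efficiently. We make three contributions.

1. We construct $2^{O(1/\eta^2)}$ fixed moments that determine every graphon to within $\eta$ (Theorem 1).
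2. We give an algorithm that requests $2^{O(1/\eta^2)}$ individual motif densities and reaches expected error $\eta$ in time polynomial in that number (Theorem 2).
3. We prove that both counts are optimal up to the constant in the exponent (Theorem 3).

The table compares the requirements for accuracy $\eta$.

| | Moments $N$ | Motif order $k$ | Nodes per graph | Fitting |
|---|---|---|---|---|
| [1, Theorem 1] | $2^{2^{\Theta(1/\eta^2)}}$ | $2^{\Theta(1/\eta^2)}$ | $2^{2^{\Theta(1/\eta^2)}}$ | assumed |
| Theorem 1 | $2^{O(1/\eta^2)}$ | $\eta^{-O(1)}$ | $k$ | a fit exists, and any fit works |
| Theorem 2 | $2^{O(1/\eta^2)}$ | $O(\eta^{-4})$ | $k$ | time $\mathrm{poly}(N)$ |
| Necessary (Theorem 3) | $2^{\Omega(1/\eta^2)}$ | $\Omega(\eta^{-2})$ | $\Omega(\eta^{-2})$ | |

Section 2 gives the background. Sections 3 and 4 present the two estimators, Section 5 states the lower bounds, and Section 6 concludes. The proofs are in the appendices.

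## 2 Background, Related Works and Problem Formulation

Throughout, $C,c>0$ are absolute constants that may change between lines, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm. Appendix A discusses related work in more detail.

**Graphons.** A graphon is a symmetric measurable $W:[0,1]^2\to[0,1]$. The random graph $G_n(W)$ gives its nodes independent uniform latent positions $y_i$ and joins $i,j$ with probability $W(y_i,y_j)$. We write $W_y=W(y,\cdot)$. The integral operator $T_W$ has Hilbert–Schmidt norm at most 1.

For a kernel $D$ on a probability space, let
$$\|D\|_{\infty\to1}=\sup_{|f|,|g|\le1}\iint f(\omega)D(\omega,\omega')g(\omega').$$
Restricting $f,g$ to indicators gives the cut norm. We have $\|D\|_\square\le\|D\|_{\infty\to1}\le4\|D\|_\square$ and $\|D\|_{\infty\to1}\le\|T_D\|$. In these norms, an $M\times M$ matrix is treated as a kernel on the uniform space $[M]$. The cut distance $d_{\rm cut}(U,W)$ is the infimum of $\|U-W\|_\square$ over couplings of the two latent spaces [3, Chapter 8].

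**Motif Densities and Moments.** A *motif* $F$ of order $k$ marks each pair of nodes in $[k]$ as present, absent or free. Its density $t(F,W)$ is the probability that $G_k(W)$ complies with the marks. This covers both densities used in [1]: homomorphism densities have no absent pairs, and induced densities have no free pairs. A *moment* of order $k$ is a functional $m(W)=\mathbb E\,\varphi(G_k(W))$ with $0\le\varphi\le1$.

Given $P$ independent graphs from $G_n(W^*)$ with $n\ge k$, split each at random into $\lfloor n/k\rfloor$ disjoint $k$-tuples of nodes. The empirical moment $\bar m$ averages $\varphi$ over the resulting subgraphs. These are independent and number at least $Pn/(2k)$, so Hoeffding's inequality gives
$$\mathbb P\big[|\bar m-m(W^*)|>\delta\big]\le2\exp(-Pn\delta^2/k).\tag{1}$$

**From Moments to Cut Distance.** The analysis in [1] rests on the inverse counting lemma [2, Theorem 3.7(b)]: if all homomorphism densities of order $k$ agree to within $3^{-k^2}$, then $d_{\rm cut}\le22/\sqrt{\log_2k}$. We do not use this lemma.

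We do use the second sampling lemma. Let $e_M(W)$ be the expected cut distance between $W$ and the step graphon of the matrix $(W(y_u,y_v)\mathbf 1_{u\ne v})_{u,v\le M}$, with independent uniform $y_u$. Then $e_M(W)\le C/\sqrt{\log M}$ for every $W$ [3, Lemma 10.16].

**Problem Formulation.**

**Problem 1.** How many moments are needed to recover an arbitrary graphon to within cut distance $\eta$? Can the recovery be done in time polynomial in that number?

## 3 Sketched Moment Matching (MomentSketch)

### 3.1 Methodology

Let $\varepsilon=\eta/C_0$ for a large absolute constant $C_0$, and set
$$d=\lceil4/\varepsilon^2\rceil,\qquad\Delta=3d,\qquad\ell=\lceil\varepsilon^{-21}\rceil,\qquad L=\ell\Delta,\qquad\tau=L^{-3L}.$$
Let $\mathcal D$ be the set of multigraphs on $[\ell]$ with all degrees at most $\Delta$, in which each edge $e$ carries a sign $s(e)$. Loops are allowed and count twice toward the degree. Then $|\mathcal D|\le(2\ell+1)^L$. Put $\rho=\tau/(12|\mathcal D|)$ and $R=\lceil32\varepsilon^{-2}\log(L/\rho)\rceil$.

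**Step 1: Filtering the spectrum.** Define the polynomial
$$\psi(\lambda)=\mathbb P\Big[\mathrm{Bin}\big(R,\tfrac{1+\lambda}2\big)\ge R\big(\tfrac12+\tfrac{3\varepsilon}8\big)\Big].$$
It has degree at most $R$, maps $[-1,1]$ into $[0,1]$, and its absolute coefficients sum to at most $2^R$. By Hoeffding's inequality,
$$\psi\le\rho/L\ \text{ on }[-1,\varepsilon/2],\qquad\psi\ge1-\rho/L\ \text{ on }[\varepsilon,1].\tag{2}$$
For $D\in\mathcal D$ and independent uniform $y_1,\dots,y_\ell$, let
$$\Phi_\pm(y,y')=\big\langle W_y,(\psi(\pm T_W)-\psi(0))W_{y'}\big\rangle,\qquad\Psi_D(W)=\mathbb E\prod_{e=ij\in D}\Phi_{s(e)}(y_i,y_j).$$
Expanding $\psi$ replaces every edge of $D$ by a path of length between 3 and $R+2$, which yields a simple graph. So $\Psi_D$ is a linear combination of homomorphism densities of order $k=\ell+L(R+1)$, with absolute coefficients summing to at most $2^{RL}$.

**Step 2: Sketching.** Let $N=2^{6d+2}$ and $K=|\mathcal D|2^{RL}$. Draw an $N\times|\mathcal D|$ matrix $\Theta$ of independent uniform signs. Then
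$$m_i(W)=\frac12+\frac{(\Theta\Psi(W))_i}{2K},\qquad i=1,\dots,N,$$
are moments of order $k$. The estimator is any graphon, such as an INR, whose moment vector $\mathbf m$ is close to the empirical vector $\bar{\mathbf m}$.

### 3.2 Theoretical characterization

**Theorem 1 (Cut Distance Bound with Optimally Few Moments).** For every $\eta\in(0,1/2]$, the construction has $N\le2^{C/\eta^2}$ and $k\le\eta^{-C}$. There is $\delta\ge2^{-\eta^{-C}}$ such that, for all but a $2^{-N/2}$ fraction of the matrices $\Theta$, the following hold.

(a) All graphons $U,W$ with $\|\mathbf m(U)-\mathbf m(W)\|_\infty\le3\delta$ satisfy $d_{\rm cut}(U,W)<\eta$.

(b) Let $W^*$ be any graphon, let $n\ge k$, and suppose $2N\exp(-Pn\delta^2/k)\le\zeta$. With probability at least $1-\zeta$, every graphon $\hat W$ with $\|\mathbf m(\hat W)-\bar{\mathbf m}\|_\infty\le2\delta$ satisfies
$$d_{\rm cut}(\hat W,W^*)<\eta,$$
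and some symmetrized, clipped ReLU network is such a $\hat W$.

The proof is in Appendix B. The filter leaves $O(1/\eta^2)$ eigenfunctions, and the degree bound restricts $\Psi$ to their joint moments of degree $O(1/\eta^2)$. So $\Psi$ essentially depends on only $2^{O(1/\eta^2)}$ parameters, which the sketch preserves. The main work is to show that $\Psi$ still determines the graphon.

## 4 Adaptive Motif Selection (MomentGrow)

Each moment in Theorem 1 combines many motifs, and the theorem does not say how to find a fit. Adaptive selection removes both limitations.

### 4.1 Methodology

Fix $k\ge3$ and $M\ge2$. Let $r\ge k/16$ be the largest perfect square with $2r+1\le k$. In this section and Appendix C, $\varepsilon=r^{-1/4}$. We call nodes $1,\dots,r$ *anchors* and nodes $r+1,\dots,2r$ *witnesses*. The *profile* of a non-anchor node is its adjacency vector to the anchors, divided by $\sqrt r$.

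The algorithm may request estimates $\tilde t(F)\in[0,1]$ of motif densities. To *reveal* a free pair of $F$, let $F_1$ and $F_0$ be the motifs that mark it present and absent. Replace $F$ by $F_1$ with probability $\tilde t(F_1)/(\tilde t(F_0)+\tilde t(F_1))$, and by $F_0$ otherwise. We read $0/0$ as $1/2$.

**Step 1: Growing a template.** Starting with all pairs free, reveal all anchor–anchor and anchor–witness pairs in a fixed order. Call the resulting motif $H$. Let $A$ be the adjacency matrix of the anchors, divided by $r$.

**Step 2: Generating nodes.** Independently $M$ times, start from $H$ and reveal the pairs between node $2r+1$ and the anchors. This gives profiles $w_1,\dots,w_M$.

**Step 3: Decoding.** Form the matrix with zero diagonal and entries
$$\tilde Q_{uv}=w_u^\top A(A^2+\varepsilon^2I)^{-1}w_v\qquad(u\neq v).$$
Define $\|X\|_{\rm sdp}=M^{-2}\max\sum_{u,v}X_{uv}\langle a_u,b_v\rangle$, the maximum being over unit vectors. This norm is computable by semidefinite programming, and Grothendieck's inequality gives $\|X\|_{\infty\to1}\le\|X\|_{\rm sdp}\le2\|X\|_{\infty\to1}$ [5]. Find a symmetric $Q\in[0,1]^{M\times M}$ that minimizes $\|Q-\tilde Q\|_{\rm sdp}$ to within $1/M$. Output its step graphon $\hat W$.

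### 4.2 Theoretical characterization

**Theorem 2 (Polynomial-Time Recovery from Individual Motifs).** Let $W^*$ be any graphon and let $2\le M\le2^k$. Suppose $|\tilde t(F)-t(F,W^*)|\le2^{-k^2}$ for all motifs $F$ of order $k$. MomentGrow requests at most $2k(k+M)$ estimates and runs in time polynomial in $k$, $M$ and the bit length of the estimates. In expectation over its own randomness,
$$\mathbb E\,d_{\rm cut}(\hat W,W^*)\le C\big(k^{-1/4}+M^{-1/2}\big)+e_M(W^*)\le C'\Big(k^{-1/4}+\frac1{\sqrt{\log M}}\Big).$$
The empirical densities satisfy the hypothesis with probability at least $1-\zeta$ whenever $n\ge k$ and $2\cdot3^{\binom k2}\exp(-Pn4^{-k^2}/k)\le\zeta$.

The proof is in Appendix C. Taking $k=O(\eta^{-4})$ and $M=2^{O(1/\eta^2)}$ gives expected error $\eta$ with $2^{O(1/\eta^2)}$ requests and operations. Answering a request takes one pass over the data.

The first bound says that the generated nodes are nearly as useful as $M$ nodes of one real graph. For example, a block model with $q$ communities has $e_M\le\sqrt{q/M}+1/M$, so $\mathrm{poly}(q,1/\eta)$ motif densities suffice for it.

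Theorem 2 also strengthens the guarantee for the original MomentNet: the following can replace the inverse counting lemma in [1].

**Corollary 1.** If the homomorphism densities of order $k\ge3$ of $U$ and $W$ agree to within $3^{-k^2}$, then $d_{\rm cut}(U,W)\le Ck^{-1/4}$.

*Proof.* By inclusion–exclusion, all motif densities of order $k$ agree to within $2^{\binom k2}3^{-k^2}\le2^{-k^2}$. Run MomentGrow with $\tilde t=t(\cdot,U)$ and $M=2^k$. The error bound of Theorem 2 applies to both $U$ and $W$, and the triangle inequality concludes. ∎

## 5 Optimality

**Theorem 3 (Lower Bounds).**

(a) For any $N\ge2$ moments, of any orders, there are graphons that agree exactly on all of them and are at cut distance at least $c/\sqrt{\log N}$.

(b) Suppose a randomized estimator adaptively requests $N$ moments, of any orders, and receives each rounded to $b$ bits. Its expected error is at least $c/\sqrt{\log(2Nb)}$ for some graphon.

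(c) For every $k$, there are graphons that agree on all moments of order $k$ and are at cut distance at least $c/\sqrt k$.

The proof is in Appendix D. Part (a) matches Theorem 1. Part (b) matches Theorem 2, which needs only $b=O(k^2)=O(\log^4N)$ bits per answer.

## 6 Conclusions

The optimal worst-case error from $N$ moments is $\Theta(1/\sqrt{\log N})$. It is attained by fixed moments of order polylogarithmic in $N$, and by adaptively chosen individual motifs with a polynomial-time decoder.

Our optimality claims concern the number of moments. The smallest sufficient motif order lies between $\eta^{-2}$ and $\eta^{-4}$, up to constants, and we do not close this gap. We have not optimized the total sample size $Pn=2^{\mathrm{poly}(1/\eta)}$ or the constants. We also do not know whether $2^{O(1/\eta^2)}$ individual motifs, fixed in advance, suffice.

## Appendix A. Detailed Related Work

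**Graphon Estimation.** The closest results are [1] and [2]. Klopp and Verzelen [4] show that the minimax error from one fully observed $n$-node graph is of order $1/\sqrt{\log n}$. That result does not address recovery from moments. Sogan and Rebafka [11] treat multiple graphs under an identifiability condition. Each step graphon is determined by finitely many densities [9]. Three adaptive homomorphism counts identify a finite graph [10], but they use unbounded precision. Carenini and Seth [12] estimate the distance to a testable property with polynomial overhead over testing, without reconstructing the graph.

**Techniques.** Several ingredients come from earlier work.

- *Theorem 1.* Random combinations of invariants or moments appear in [13, 14], and edge subdivision and spectral coordinates in [15, 16]. Comparing Gaussian-smoothed laws through moments follows [17, 18]. The pairwise tests are those of Yatracos [19].
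- *Theorem 2.* Anchors come from property testing [20], and the decoder is a regularized Nyström extension [21]. Conditioning on witnesses is in the spirit of correlation rounding [22]. Our transport distance is an $L^1$ relative of the one in [23]. Lemma 5 is a version of a theorem in [24].
- *Theorem 3.* The hard graphons adapt the random bipartite constructions of [4, 25].

## Appendix B. Proof of Theorem 1

### B.1 Supporting Lemmas

Since $C_0$ is large, $\varepsilon$ is smaller than any required absolute constant. Take orthonormal eigenpairs $(\lambda,\phi)$ of $T_W$. Let $z_W^\pm(y)\in\mathbb R^d$ list the numbers $\sqrt{\psi(|\lambda|)}\,\langle W_y,\phi\rangle$ over the eigenpairs with $\pm\lambda>\varepsilon/2$, padded with zeros. There are at most $d$ such eigenpairs. By Bessel's inequality, $z_W=(z_W^+,z_W^-)$ satisfies $|z_W|\le1$. Put
$$\Psi^0_D(W)=\mathbb E\prod_{e=ij\in D}\big\langle z_W^{s(e)}(y_i),z_W^{s(e)}(y_j)\big\rangle.$$

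**Lemma 1 (Few Effective Parameters).** Every graphon satisfies $\|\Psi(W)-\Psi^0(W)\|_\infty\le\rho$. The range of $\Psi^0$ has a $\rho$-net $\mathcal V$ in the sup norm with $\log_2|\mathcal V|\le2^{6d}$.

*Proof.* By (2), the functions $\psi(\lambda)-\psi(0)$ and $\psi(\lambda)\mathbf 1_{\lambda>\varepsilon/2}$ differ by at most $\rho/L$ on $[-1,1]$. Hence $\Phi_\pm(y,y')$ and $\langle z_W^\pm(y),z_W^\pm(y')\rangle$ differ by at most $\rho/L$, including when $y=y'$. Both are bounded by 1, and $D$ has at most $L$ edges. This proves the first claim.

Expanding the inner products writes $\Psi^0_D$ as a sum of at most $d^L$ products of $\ell$ numbers $\mathbb E\,z_W^\beta\in[-1,1]$, where $\beta$ is a multi-index of degree at most $\Delta$. There are $\binom{2d+\Delta}{\Delta}\le2^{5d}$ such multi-indices. Rounding these numbers toward zero to multiples of $\rho/(\ell d^L)$ changes each $\Psi_D^0$ by at most $\rho$. Thus $\log_2|\mathcal V|\le2^{5d}\log_2(3\ell d^L/\rho)\le2^{6d}$. ∎

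We need the following published fact [7; 8, Section 3]. The $O(d)$-invariant tensors in $(\mathbb R^d)^{\otimes s}$ are spanned by the tensors that contract the $s$ positions in pairs; for odd $s$ only zero is invariant. The eigenvalues of the Gram matrix of these tensors have the form $\prod_{(i,j)\in\lambda}(d+2j-i-1)$, for partitions $\lambda$ of $s/2$. In particular, they are integers.

**Lemma 2 (Separation).** If $\|\Psi^0(U)-\Psi^0(W)\|_\infty\le\tau$, then $d_{\rm cut}(U,W)\le17\varepsilon$.

*Proof.* Let $\Gamma=O(d)\times O(d)$, with Haar probability measure $dg$, and let $\xi$ be an independent standard Gaussian vector in $\mathbb R^{2d}$. Write $\mu_g$ and $\nu_g$ for the laws of $gz_U+\varepsilon\xi$ and $gz_W+\varepsilon\xi$. Set
$$\mathbb M_U=\int\mu_g^{\otimes\ell}\,dg,\qquad\mathbb M_W=\int\nu_g^{\otimes\ell}\,dg.$$

*Step 1: The mixtures are close.* For $a\in\{0,\dots,\Delta\}^\ell$, consider the $\Gamma$-invariant tensor
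$$X_a=\int\Big[\bigotimes_i\mathbb E(gz_U)^{\otimes a_i}-\bigotimes_i\mathbb E(gz_W)^{\otimes a_i}\Big]dg.$$
Split each tensor position into its $+$ and $-$ parts. By the fact above, $X_a$ lies in the span of the tensors $e_\pi$ indexed by pairings with a sign on each pair. There are at most $(2L)^L$ of these. Their Gram matrix is block diagonal, and each block is a tensor product of two Gram matrices of the kind above. Its nonzero eigenvalues are therefore at least 1. Each $\langle X_a,e_\pi\rangle$ equals $\Psi^0_D(U)-\Psi^0_D(W)$ for some $D\in\mathcal D$ with degree sequence $a$. Hence
$$|X_a|^2\le\sum_\pi\langle X_a,e_\pi\rangle^2\le(2L)^L\tau^2.$$

Let $\gamma=N(0,\varepsilon^2I)$, with orthonormal Hermite polynomials $h_\beta$. The density of $N(z,\varepsilon^2I)$ with respect to $\gamma$ is $\sum_\beta(z/\varepsilon)^\beta h_\beta/\sqrt{\beta!}$. For $|z|\le1$, the terms of degree above $\Delta\ge4e/\varepsilon^2$ have total squared $L^2(\gamma)$ norm at most
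$$\sum_{j>\Delta}\frac{\varepsilon^{-2j}}{j!}\le\sum_{j>\Delta}4^{-j}\le4^{-\Delta}.$$
Truncating all $\ell$ factors at degree $\Delta$ thus changes the density of each mixture by at most $(1+2^{-\Delta})^\ell-1\le1/4$ in $L^1$.

The Hermite coefficients of the difference of the truncated densities are distinct entries of the tensors $X_a$, multiplied by factors at most $\varepsilon^{-L}$. So this difference has squared $L^2$ norm at most
$$\varepsilon^{-2L}(\Delta+1)^\ell(2L)^L\tau^2\le L^{4L}\tau^2\le1/16.$$
It follows that $d_{\rm TV}(\mathbb M_U,\mathbb M_W)\le3/8$.

*Step 2: Two components are close.* Let $\alpha=\varepsilon^8$. Suppose that $d_{\rm TV}(\mu_g,\nu_{g'})>\alpha$ for all $g,g'$. Take an $(\alpha\varepsilon/4)$-net $\mathcal N\subset\Gamma$ in operator norm, with $|\mathcal N|\le(1+8\varepsilon^{-9})^{2d^2}$. Two Gaussians with covariance $\varepsilon^2I$ and means $z,z'$ are within $|z-z'|/(2\varepsilon)$ in total variation. So moving $g$ to the net changes $\mu_g$ and $\nu_g$ by at most $\alpha/8$.

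For each $(g,g')\in\mathcal N^2$, choose a set on which $\mu_g$ and $\nu_{g'}$ differ by more than $\alpha$. Given $\ell$ points, let $\mathcal E_U$ be the event that, for some $g\in\mathcal N$, their empirical measure is within $\alpha/4$ of $\mu_g$ on all the chosen sets. Define $\mathcal E_W$ in the same way using $\nu$. These events are disjoint. By Hoeffding's inequality, both $\mathbb M_U(\mathcal E_U)$ and $\mathbb M_W(\mathcal E_W)$ are at least
$$1-2|\mathcal N|^2e^{-\ell\alpha^2/32}>3/4,$$
because $\ell\alpha^2\ge\varepsilon^{-5}$ and $\log|\mathcal N|\le C\varepsilon^{-4}\log(1/\varepsilon)$. This contradicts Step 1.

*Step 3: The graphons are close.* Choose $g,g'$ with $d_{\rm TV}(\mu_g,\nu_{g'})\le\alpha$, and write $z=gz_U(y)$ and $z'=g'z_W(y')$. Couple $(y,\xi)$ with $(y',\xi')$ so that $z+\varepsilon\xi=z'+\varepsilon\xi'$ outside an event of probability at most $\alpha$. On this joint space define $Zf=\mathbb E[fz]$ and $\Sigma=ZZ^*$, and define $Z',\Sigma'$ likewise. Testing against unit vectors $v$ gives
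$$\|Z-Z'\|\le2\varepsilon+2\sqrt\alpha\le4\varepsilon,\qquad\|\Sigma-\Sigma'\|\le9\sqrt\alpha.$$
The second bound uses $v^\top\Sigma v+\varepsilon^2=\mathbb E\langle v,z+\varepsilon\xi\rangle^2$, the estimate $\|\langle v,z+\varepsilon\xi\rangle\|_{L^4}\le3$, and Cauchy–Schwarz on the exceptional event.

Let $J=\mathrm{diag}(I_d,-I_d)$, which commutes with $\Gamma$, $\Sigma$ and $\Sigma'$. Put $V=J(\Sigma+\varepsilon^2I)^{-1/2}$ and define $V'$ likewise. Then $\|VZ\|,\|V'Z'\|\le1$. The formula $s^{-1/2}=\frac2\pi\int_0^\infty(s+u^2)^{-1}du$ and the resolvent identity give $\|V-V'\|\le\|\Sigma-\Sigma'\|/(2\varepsilon^3)\le5\varepsilon$. Therefore
$$Z^*VZ-Z'^*V'Z'=Z^*V(Z-Z')+Z^*(V-V')Z'+(Z-Z')^*V'Z'$$
has norm at most $13\varepsilon$.

Regard $T_U$ as an operator on the joint space. On an eigenfunction with $|\lambda|>\varepsilon/2$, the operator $Z^*VZ$ has eigenvalue $\mathrm{sgn}(\lambda)s^2/\sqrt{s^2+\varepsilon^2}$, where $s=|\lambda|\sqrt{\psi(|\lambda|)}$. By (2), $s$ is within $\varepsilon$ of $|\lambda|$, so this eigenvalue is within $2\varepsilon$ of $\lambda$. On the orthogonal complement of these eigenfunctions, $Z^*VZ$ vanishes. Thus $\|Z^*VZ-T_U\|\le2\varepsilon$, and similarly for $W$. Under our coupling, $\|T_U-T_W\|\le17\varepsilon$. ∎

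### B.2 Proof of Theorem 1

Set $\delta=\tau/(12K)$. The bounds on $N$, $k$ and $\delta$ follow from the definitions.

Fix a vector $v$ and a row $\theta$ of $\Theta$. Conditioning on all signs except the one at a largest coordinate of $v$ shows that $|\langle\theta,v\rangle|\ge\|v\|_\infty$ with probability at least $1/2$. So, except with probability $|\mathcal V|^22^{-N}\le2^{-N/2}$,
$$\|v-v'\|_\infty\le\|\Theta(v-v')\|_\infty\qquad\text{for all }v,v'\in\mathcal V.$$
Fix such a $\Theta$. For $U,W$ as in (a), take $v,v'\in\mathcal V$ within $\rho$ of $\Psi^0(U),\Psi^0(W)$. They are within $2\rho$ of $\Psi(U),\Psi(W)$, so
$$\|\Psi^0(U)-\Psi^0(W)\|_\infty\le2\rho+4|\mathcal D|\rho+\|\Theta(\Psi(U)-\Psi(W))\|_\infty\le\frac\tau2+6K\delta=\tau.$$
Lemma 2 proves (a).

By (1), $\|\bar{\mathbf m}-\mathbf m(W^*)\|_\infty\le\delta$ with probability at least $1-\zeta$. Part (a) then gives the bound in (b). For existence, every moment of order $k$ is $\binom k2$-Lipschitz in the $L^1$ norm. ReLU networks are dense in $L^1$ [6], and symmetrizing and clipping to $[0,1]$ do not increase the $L^1$ distance to $W^*$. ∎

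## Appendix C. Proof of Theorem 2

### C.1 Supporting Lemmas

Write $W=W^*$ and $T=T_W$. We first assume that the estimates are exact. By the chain rule, $H$ is then distributed as the corresponding part of $G_k(W)$. We may therefore introduce the latent positions $x=(x_1,\dots,x_r)$ of its anchors.

Let $p_x$ be the law of the profile $z$ of a new node, given $x$. Given $(x,A)$, the witness profiles are independent with law $p_x$. Given $H$, the generated profiles are independent with law $q_H=\mathbb E[p_x\mid H]$.

Define $S=S_x:L^2[0,1]\to\mathbb R^r$ by $(Sf)_i=r^{-1/2}\langle W_{x_i},f\rangle$. Put $B=A^2+\varepsilon^2I$, $h=AB^{-1}$ and
$$\Lambda=\Lambda(x,A)=\varepsilon^{-2}\max\big\{\varepsilon^2,\ \|S^*S-T^2\|,\ \|SS^*-A^2\|,\ \|AS-ST\|\big\}.$$
Given the latent position $y$ of the new node, the coordinates of $z$ are independent, with means $r^{-1/2}W(x_i,y)$ and variances at most $1/r=\varepsilon^4$. Consequently,
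$$SS^*\preceq\Lambda B,\qquad\mathbb E_{p_x}zz^\top\preceq2\Lambda B,\qquad hBh\preceq I.\tag{3}$$

**Lemma 3 (Accuracy of the Decoder).** We have $\mathbb E\Lambda^2\le C$. Given $(x,A)$, the kernel $z^\top hz'-W(y,y')$ on the space of pairs $(y,z)$ has operator norm at most $6\Lambda\varepsilon$.

*Proof.* Let $a_{ij}=rA_{ij}\in\{0,1\}$. Each of the three differences in $\Lambda$ has expected squared Hilbert–Schmidt norm at most $C/r$:

- $S^*S=\frac1r\sum_iW_{x_i}\otimes W_{x_i}$ is an average of independent terms with mean $T^2$ and Hilbert–Schmidt norm at most 1.
- Entry $(i,j)$ of $r(A^2-SS^*)$ is $\frac1r\sum_la_{il}a_{lj}-\langle W_{x_i},W_{x_j}\rangle$. For $i\ne j$, conditioning on $x_i,x_j$ shows that its mean square is at most $C/r$. The diagonal entries are bounded by 1.
- Row $i$ of $\sqrt r(AS-ST)$ is $\frac1r\sum_la_{il}W_{x_l}-TW_{x_i}$. Conditioning on $x_i$ shows that its mean squared $L^2$ norm is at most $C/r$.

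This proves $\mathbb E\Lambda^2\le C$.

Let $X=S^*hS-T$, which is self-adjoint. By (3), $\|hS\|\le\sqrt\Lambda$ and $\|S^*B^{-1}S\|\le\Lambda$. Since $hA=I-\varepsilon^2B^{-1}$,
$$XT=(S^*S-T^2)-\varepsilon^2S^*B^{-1}S-S^*h(AS-ST),$$
so $\|XT\|\le3\Lambda^{3/2}\varepsilon^2$. Also,
$$\|XS^*\|^2=\|XS^*SX\|\le\|XT\|^2+\Lambda\varepsilon^2\|X\|^2.$$
The identity $X^2=(XS^*)(hS)-XT$ now gives $\|X\|^2\le6\Lambda^2\varepsilon^2+\Lambda\varepsilon\|X\|$. Hence $\|X\|\le3\Lambda\varepsilon$.

The kernel $z^\top hz'$ has operator $\bar S^*h\bar S$, where $\bar Sf=\mathbb E[fz]$. The map $\bar S$ differs from $f\mapsto S\,\mathbb E[f\mid y]$ by at most $\varepsilon^2$ in norm. As $\|h\|\le1/\varepsilon$, this adds an error of at most $2\sqrt\Lambda\varepsilon^2+\varepsilon^3\le3\Lambda\varepsilon$. ∎

The algorithm samples from the mixture $q_H$, whereas Lemma 3 concerns $p_x$. The next lemma, which is the central step, shows that the witnesses make these two laws close. For finitely supported laws on $\mathbb R^r$, define
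$$\mathcal W(p,p')=\min_{\text{couplings}}\ \max_{|v|\le1}\ \mathbb E|\langle v,z-z'\rangle|.$$

**Lemma 4 (Witnesses Determine the Profile Law).** $\mathbb E\,\mathcal W(p_x,q_H)^2\le C\varepsilon^2$.

*Proof. Step 1: Duality.* Let $\mathcal L$ consist of the functions $f:\mathbb R^r\to\mathbb R$ for which some probability measure $\omega$ on the unit ball satisfies $|f(a)-f(b)|\le\int|\langle v,a-b\rangle|\,d\omega(v)$ for all $a,b$. Write $p(f)=\int f\,dp$. Replace the maximum over $v$ by a maximum over $\omega$. The minimax theorem and Kantorovich–Rubinstein duality then give
$$\mathcal W(p,p')=\sup_{f\in\mathcal L}\,(p-p')(f).$$
By Jensen's inequality, for $f\in\mathcal L$ and any random vectors $a,b$,
$$\mathbb E(f(a)-f(b))^2\le\big\|\mathbb E(a-b)(a-b)^\top\big\|.\tag{4}$$

Let $x'$ be a conditionally independent copy of $x$ given $H$. Since $\mathcal W$ is convex in its second argument and $\mathbb E\Lambda^2\le C$, it suffices to prove that, for every $L\ge1$,
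$$\mathbb P[\mathcal W(p_x,p_{x'})>CL\varepsilon]\le2\,\mathbb P[\Lambda>L]+Ce^{-L}.\tag{5}$$
Fix $A$ and $L$, and let $\mathcal X=\{x:\Lambda(x,A)\le L\}$.

*Step 2: Spectral scales.* Let $\theta_j=2^j\varepsilon$, and let $J\ge0$ be the largest index with $\theta_J\le1$. Let $\Pi_j$ be the spectral projection of $A$ onto eigenvalues of modulus above $\theta_j$. Its rank is at most $\theta_j^{-2}$, and $\Pi_{J+1}=0$. For $f\in\mathcal L$,
$$f-f(0)=(f-f\circ\Pi_0)+\sum_{j=0}^J(f\circ\Pi_j-f\circ\Pi_{j+1}).\tag{6}$$
Let $\mathcal G_j=\{f\circ\Pi_j-f\circ\Pi_{j+1}:f\in\mathcal L\}$. For $x\in\mathcal X$, (3) and (4) give
$$|p_x(f-f\circ\Pi_0)|\le2L\varepsilon,\qquad p_x(g^2)\le10L\theta_j^2\quad(g\in\mathcal G_j).\tag{7}$$

*Step 3: Few possibilities at each scale.* Let $\Pi'_j$ be the spectral projection of $T$ onto eigenvalues of modulus above $\theta_j/2$. Its rank is at most $4\theta_j^{-2}$. For $x\in\mathcal X$, put $Y=\Pi_jS_x(I-\Pi'_j)$. Then $AY-YT=\Pi_j(AS_x-S_xT)(I-\Pi_j')$, so
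$$\theta_j\|Y\|\le\|AY\|\le\|YT\|+L\varepsilon^2\le\tfrac12\theta_j\|Y\|+L\varepsilon^2.$$
Thus $\|Y\|\le2L\varepsilon2^{-j}$.

The rest of $\Pi_jS_x$ is the sum over $j\le i\le J$ of the blocks $(\Pi_i-\Pi_{i+1})S_x\Pi'_j$. By (3), block $i$ has norm at most $3L\theta_i$. It lies in a space that does not depend on $x$ and has dimension at most $4r4^{-i-j}$. Cover the ball of radius $3L\theta_i$ in that space by balls of radius $L\varepsilon2^{-i}$. By the volume bound, these covers split $\mathcal X$ into $K_j$ classes, where
$$\log K_j\le\sum_{i\ge j}4r4^{-i-j}\log(7\cdot4^i)\le C_1r8^{-j}$$
for an absolute constant $C_1$. Members $x,\bar x$ of one class satisfy $\|\Pi_j(S_x-S_{\bar x})\|\le8L\varepsilon2^{-j}$.

Couple their profiles $z,\bar z$ by using the same latent position $y$. Since $\varepsilon\le2^{-j}$, every unit vector $v$ satisfies
$$\|\langle v,\Pi_j(z-\bar z)\rangle\|_{L^2}\le8L\varepsilon2^{-j}+2\varepsilon^2\le10L\varepsilon2^{-j}.$$
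The same bound holds for $\Pi_{j+1}=\Pi_{j+1}\Pi_j$. By (4),
$$|p_x(g)-p_{\bar x}(g)|\le20L\varepsilon2^{-j}\qquad(g\in\mathcal G_j).\tag{8}$$

*Step 4: Testing with the witnesses.* Choose a representative of each class. For every ordered pair $(a,b)$ of representatives at scale $j$, choose $g_{jab}\in\mathcal G_j$ that maximizes $(p_a-p_b)(g)$ to within $\varepsilon2^{-j}$. These choices do not depend on the witnesses. Clip $g_{jab}$ at $\pm c_j$, where $c_j=\theta_j8^{j/2}$. Let $\hat g_{jab}$ be the average of the clipped function over the $r$ witness profiles.

Fix $x\in\mathcal X$. By (7), clipping changes the $p_x$-mean by at most $10L\theta_j^2/c_j=10L\varepsilon2^{-j/2}$. Put $u_j=(2C_1+1)Lr8^{-j}$. By Bernstein's inequality, with probability at least $1-2e^{-u_j}$, the average $\hat g_{jab}$ deviates from its mean by at most
$$\sqrt{20L\theta_j^2u_j/r}+2c_ju_j/r\le CL\varepsilon2^{-j/2}.$$
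Since $r8^{-j}\ge2^j$ for $j\le J$, we have $\sum_j2K_j^2e^{-u_j}\le Ce^{-L}$. So, with probability at least $1-Ce^{-L}$ given $(x,A)$,
$$|\hat g_{jab}-p_x(g_{jab})|\le CL\varepsilon2^{-j/2}\qquad\text{for all }j,a,b.\tag{9}$$

The pairs $(x,H)$ and $(x',H)$ have the same law. Outside an event whose probability is at most the right side of (5), both $x$ and $x'$ lie in $\mathcal X$ and satisfy (9). The numbers $\hat g_{jab}$ are the same for both, since they depend only on $H$. Let $a,b$ represent $x,x'$ at scale $j$. For every $g\in\mathcal G_j$, (8), the choice of $g_{jab}$, and (9) give
$$(p_x-p_{x'})(g)\le(p_x-p_{x'})(g_{jab})+81L\varepsilon2^{-j}\le CL\varepsilon2^{-j/2}.$$
Summing over $j$ in (6) and using (7) proves (5). ∎

**Lemma 5 (Sampling an Unbounded Kernel).** If $D\in L^2(\Omega^2)$ and $\omega_1,\dots,\omega_M$ are independent samples from $\Omega$, then
$$\mathbb E\big\|\big(D(\omega_u,\omega_v)\mathbf 1_{u\ne v}\big)\big\|_{\infty\to1}\le4\|D\|_{\infty\to1}+16\|D\|_{L^2}/\sqrt M.$$

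*Proof.* First sample only the row variable. Symmetrization with random signs $\sigma_u$ and the contraction inequality give
$$\mathbb E\sup_{|g|\le1}\frac1M\sum_u|T_Dg(\omega_u)|\le\|D\|_{\infty\to1}+2\,\mathbb E\Big\|\frac1M\sum_u\sigma_uD(\omega_u,\cdot)\Big\|_{L^1}\le\|D\|_{\infty\to1}+\frac{2\|D\|_{L^2}}{\sqrt M}.$$
Repeat this for the column variable, using independent samples $\omega'_v$. The matrix $(D(\omega_u,\omega'_v))$ then has expected norm at most $\|D\|_{\infty\to1}+4\|D\|_{L^2}/\sqrt M$.

The matrix in the statement is four times the average, over all $I\subseteq[M]$, of its restriction to $I\times I^c$. Each restriction is distributed as a submatrix of $(D(\omega_u,\omega'_v))$, padded with zeros. Such a restriction cannot increase the norm. ∎

### C.2 Proof of Theorem 2

**Exact estimates.** Fix $(x,H)$ and put $\bar\Lambda=\mathbb E[\Lambda\mid H]$. By (3), $w\sim q_H$ satisfies $\mathbb Eww^\top\preceq2\bar\Lambda B$. Form a triple $(y,z,w)$ in which $y$ is uniform, $z$ is the profile of a node at $y$, and $(z,w)$ attains $\mathcal W(p_x,q_H)$. For functions $|f|,|g|\le1$ of this triple,
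$$\mathbb E[fz]^\top h\,\mathbb E[gz]-\mathbb E[fw]^\top h\,\mathbb E[gw]=\mathbb E[f(z-w)]^\top h\,\mathbb E[gz]+\mathbb E[fw]^\top h\,\mathbb E[g(z-w)].$$
By (3), $|h\,\mathbb E[gz]|\le\sqrt{2\Lambda}$ and $|h\,\mathbb E[fw]|\le\sqrt{2\bar\Lambda}$. The other two vectors on the right have length at most $\mathcal W(p_x,q_H)$. With Lemma 3, the kernel $D=w^\top hw'-W(y,y')$ therefore satisfies
$$\|D\|_{\infty\to1}\le6\Lambda\varepsilon+\big(\sqrt{2\Lambda}+\sqrt{2\bar\Lambda}\big)\mathcal W(p_x,q_H),\qquad\|D\|_{L^2}\le1+\sqrt{2\bar\Lambda},$$
where the second bound uses (3) and $|w|\le1$. By Lemmas 3 and 4 and Cauchy–Schwarz, the right sides have expectations at most $C\varepsilon$ and $C$.

Realize the generated profiles as the last components of $M$ independent triples $(y_u,z_u,w_u)$. Put $Q^*_{uv}=W(y_u,y_v)\mathbf 1_{u\ne v}$. Lemma 5 gives
$$\mathbb E\|\tilde Q-Q^*\|_{\infty\to1}\le C(\varepsilon+M^{-1/2}).$$
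Since $Q^*$ is feasible in the decoding step, $\|Q-Q^*\|_{\infty\to1}\le3\|\tilde Q-Q^*\|_{\infty\to1}+1/M$. The $y_u$ are independent and uniform, so the step graphon of $Q^*$ is at expected distance $e_M(W)$ from $W$. This proves the error bound.

**Inexact estimates.** Consider one reveal at a motif $F$ with $t(F,W)>0$. Let $t_0,t_1$ be the true densities of its two extensions and $\tilde t_0,\tilde t_1$ their estimates. The algorithm uses a probability $\pi$ with $\pi\tilde t_0=(1-\pi)\tilde t_1$. Hence
$$|\pi\,t(F,W)-t_1|=|\pi(t_0-\tilde t_0)-(1-\pi)(t_1-\tilde t_1)|\le2^{-k^2}.$$
At a given reveal, the exact run is at $F$ with probability $t(F,W)$, and at most $2^{\binom k2}$ motifs are possible. There are at most $k(k+M)$ reveals. So the exact and inexact runs can be coupled to differ with probability at most
$$k(k+2^k)\,2^{\binom k2-k^2}\le Ck^{-1/4}.$$
As $d_{\rm cut}\le1$, the error bound persists. The claim about empirical densities follows from (1) and a union bound over the $3^{\binom k2}$ motifs.

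**Time complexity.** Each reveal makes two requests. Since $r$ is a perfect square, $\tilde Q$ is rational and is computed by exact linear algebra. The last step minimizes a Lipschitz convex function over a box. That function can be evaluated to any required accuracy by semidefinite programming, so the ellipsoid method solves the problem to within $1/M$ in polynomial time. ∎

## Appendix D. Proof of Theorem 3

### D.1 Supporting Lemmas

Let $d$ be a sufficiently large integer and $q=\lfloor e^{d/32}\rfloor$. For a probability measure $\mu$ on $\{0,1\}^d$, define a bipartite step graphon $W_\mu$ as follows. Its left side is $[d]$, with total mass $1/2$ spread uniformly. Its right side is $\{0,1\}^d$, with measure $\mu/2$. Its value between $i\in[d]$ and $a\in\{0,1\}^d$ is $a_i$.

For $\mathcal R\subseteq\{0,1\}^d$, an *$\mathcal R$-list* is a set
$$\{Ya:a\in\mathcal R\}\cup\{v_1,\dots,v_d\},\qquad Y\in[0,1]^{d\times d},\quad v_j\in[0,1]^d.$$
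A *codebook* is a $q$-tuple of words in $\{0,1\}^d$, identified with its empirical measure. It *avoids* $\mathcal R$ if, for every $\mathcal R$-list, at least half of its words are at distance at least $\sqrt d/8$ from the list. A codebook that avoids $\mathcal R$ also avoids its subsets.

**Lemma 6 (Random Codebooks).** If $|\mathcal R|\le q^2$, a uniformly random codebook avoids $\mathcal R$ with probability at least $1-e^{-q}$.

*Proof.* Round the $2d^2$ parameters of a list down to multiples of $1/(8d)$. This moves each of its points by at most $\sqrt d/8$. A word within distance $\sqrt d/4$ of a fixed point differs in at most $d/4$ coordinates from the cube vertex nearest to that point. For a uniform word, this has probability at most $e^{-d/8}$.

So a uniform word is within $\sqrt d/4$ of a fixed list with probability at most $(q^2+d)e^{-d/8}\le2e^{-d/16}$. A union bound over the rounded lists bounds the failure probability by $(8d+1)^{2d^2}2^q(2e^{-d/16})^{q/2}\le e^{-q}$. ∎

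**Lemma 7 (Avoidance Implies Separation).** If $\mu$ is a mixture of codebooks that each avoid the support of $\nu$, then $d_{\rm cut}(W_\mu,W_\nu)\ge c/\sqrt d$.

*Proof.* Fix any coupling $(a,\beta)$ of the two latent spaces, and let $D=W_\mu-W_\nu$ on the coupled space. For each fixed $\beta$, define
$$v_i(\beta)=\mathbb E[W_\nu(\beta,\beta')\mid a'=i],\qquad i\in[d],$$
where $(a',\beta')$ is drawn from the coupling. For $\beta$ on the right side, $v(\beta)=Y\beta$ with $Y_{ij}=\mathbb P[\beta'=j\mid a'=i]$. The left side contributes $d$ more vectors. So the vectors $v(\beta)$ form a list for the support of $\nu$.

For uniform signs $\sigma\in\{\pm1\}^d$, let $g_\sigma(a',\beta')$ equal $\sigma_i$ if $a'=i\in[d]$, and zero if $a'$ is on the right side. For $a$ on the right side, $T_Dg_\sigma(a,\beta)=\langle\sigma,a-v(\beta)\rangle/(2d)$. Khintchine's inequality gives
$$\|D\|_{\infty\to1}\ge\mathbb E_\sigma\|T_Dg_\sigma\|_{L^1}\ge\frac cd\,\mathbb E\big[|a-v(\beta)|\ \big|\ a\text{ is on the right}\big]\ge\frac cd\cdot\frac{\sqrt d}{16}.\qquad∎$$

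### D.2 Proof of Theorem 3

(a) Take $d=O(\log N)$ large enough that $2(N+1)\le q$. Since $qe^{-q}<1$, Lemma 6 gives codebooks $\mu_{i,\pm}$, for $i\le N+1$, each of which avoids the union of the others. For $u\in\mathbb R^{N+1}$ with $\|u\|_1=1$, put
$$\mu_u=\sum_i\big(\max\{u_i,0\}\,\mu_{i,+}+\max\{-u_i,0\}\,\mu_{i,-}\big).$$
The $N$ moments of $W_{\mu_u}$ are continuous in $u$. By the Borsuk–Ulam theorem, they coincide at some $u$ and $-u$. The measures $\mu_u$ and $\mu_{-u}$ use disjoint collections of codebooks, so Lemma 7 applies.

(b) Take $d=O(\log(2Nb))$ large enough that $K=\lfloor e^{q/3}\rfloor\ge2^{Nb+1}$. Since $K^2e^{-q}<1$, Lemmas 6 and 7 give $K$ graphons at pairwise distance at least $c/\sqrt d$. For each fixed random seed, the estimator has at most $2^{Nb}$ possible outputs. Each output is at distance less than $c/(2\sqrt d)$ from at most one of these graphons. So the error is at least $c/(2\sqrt d)$ on at least half of them. Averaging over the seed proves the claim.

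(c) The law of $G_k(W_\mu)$ depends on $\mu$ only through the numbers $\int\prod_{i\in I}a_i\,d\mu$ with $|I|\le k$. There are $N\le(ed/k)^k$ of these. If $d$ is a sufficiently large constant multiple of $k$, then $2(N+1)\le q$. The argument in (a) uses only continuity in $\mu$, so it applies to these $N$ functionals and gives distance at least $c/\sqrt k$. ∎
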